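# From Correct Certificates to Inconsistent Kernels: The Limits of Building in Parametric First-order Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Calculus of Congruent Inductive Constructions of Blanqui, Jouannaud and Strub builds parametric first-order theories into conversion, with sort variables ranging over the impredicative sort. We ask which theories can be treated in this way. We consider finite Horn theories over natural numbers, lists and one sort variable, with symbols used at their declared sorts and with typed conversion. Once function extensionality is admitted, the answer is exact: the calculus is $\Sigma^1_1$-sound if and only if the theory has a model whose operations commute with every renaming of elements, injective or not. For a one-sorted theory, it is consistent if and only if projections satisfy the theory. A single commutative symbol then yields a proof of false, although every certificate is correct. Without extensionality, we determine which flat equational theories are consistent as axioms, and show that a decidable linear order on every type is consistent.

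## 1 Introduction

A proof assistant can be trusted only as far as its kernel. A computation that is moved into the conversion rule shortens proofs, but it also becomes part of the logic that the kernel implements.

The Calculus of Congruent Inductive Constructions (CCIC) [4] extends the Calculus of Inductive Constructions (CIC) by letting conversion call a decision procedure for a first-order theory $\mathcal T$. Its predecessor [3] handled Presburger arithmetic. In CCIC the theory may be *parametric*: a symbol such as list concatenation is declared with a sort variable, and becomes a constant quantified over all types of the impredicative sort $\star$. The calculus is worked out for arithmetic and lists. It is proposed for arbitrary theories with decidable entailment, its soundness being expected to follow from that of the kernel and of the certificate checkers.

A certificate, however, only shows that an equation follows from $\mathcal T$. It does not show that all types of $\star$ can carry a model of $\mathcal T$ at once. Later calculi simplified conversion [20, 2], and Wang and Barras proved consistency through a set-theoretical model [23]. Such models leave our question open, since they cannot interpret an impredicative sort that contains the natural numbers [16].

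Some obstructions are known. Excluded middle in $\star$ is inconsistent [6, 1], even for negated propositions [7, 17]. With function extensionality, this rules out a polymorphic equality test, which decides $\neg A$ by comparing two constant functions on $A$. Kraus, Escardó, Coquand and Altenkirch derive decidable equality from constant endomaps [12, Lemma 7.1], and Kirst observed that decidable equality on $\star$ itself implies proof irrelevance [10]. Together, these two results rule out the equation $c(x)=c(y)$.

Closest to our work, Booij, Escardó, Lumsdaine and Shulman derive classical principles from particular failures of parametricity [5]. They assume that the polymorphic function is invariant under isomorphisms of types. A built-in symbol comes with no such guarantee, and its axioms may even forbid it: no commutative operation on a two-element type is invariant under the swap. None of these results characterizes the safe theories.

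**Theoretical contribution.** We give such a characterization in the presence of function extensionality, for the finite Horn theories of Section 2.2 and for typed conversion. A theory can be soundly built in exactly when it has a *natural* model, that is, one obeying the free theorems [22] of its signature (Theorem 3). The main step is Theorem 1. Up to double negation, any finite family of polymorphic first-order functions is natural at some copy of the natural numbers, with no invariance assumed.

Without extensionality, we characterize the flat equational theories that are consistent as axioms (Theorem 6). This rests on a model of CIC with a decidable linear order on every type, which also shows that Theorem 1 needs extensionality.

**Practical contribution.** Arithmetic, concatenation, reversal, length and flattening can be built in together, even with equality reflection. Polymorphic sorting, commutative symbols and majority operations are inconsistent with function extensionality. The two cancellation laws of quasigroups are inconsistent with no further axiom.

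**Methodological contribution.** Checking certificates is not enough to extend an impredicative kernel. For the theories considered here, and a kernel meant to be compatible with extensionality, the missing obligation is a natural model. It can be met one theory at a time, provided the models agree on shared symbols.

## 2 Parametric Theories in an Impredicative Sort

We first fix the calculus and the theories, and place CCIC between two simpler systems. We then prove that naturality is necessary and sufficient. Last, we remove extensionality.

### 2.1 The calculus

**Types.** By CIC we mean the Calculus of Constructions, with impredicative sort $\star$, extended with small, finitely branching inductive families in $\star$. Their indices and constructor arguments are objects, and they have dependent weak and strong eliminators. They include $\mathbf{nat}$, $\mathbf{list}$ and $\mathbf{word}$ of [4], the sums $A+B$ and $\Sigma(x:A).B$, and the equality $a=b$ between objects. Conversion is the typed $\beta\iota$-equality.

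We put $\bot:=\forall(X:\star).X$ and $\neg A:=A\to\bot$. Existential quantification over $\star$ has its usual impredicative definition. Strong elimination proves $\neg(0=1)$. Hence equality on $\mathbf{nat}$ is decidable, and any two proofs of an equation between numbers are equal [8].

**Extensionality.** FE is the axiom that pointwise equal functions of a type $\forall(x:A).B$, with $A,B:\star$, are equal. ECIC is CIC with $\eta$, uniqueness of equality proofs and equality reflection. It proves FE.

**Definition 1 (Soundness).** A $\Sigma^1_1$ sentence has the form $\exists(h:\mathbf{nat}\to\mathbf{nat}).\forall n.\,R(h,n)=0$, with $R$ primitive recursive. A calculus is *sound* if every $\Sigma^1_1$ sentence whose double negation it proves is true.

A sound calculus is in particular consistent.

### 2.2 Parametric theories and natural models

**Sorts.** Sorts are given by $\sigma::=\alpha\mid\mathbf{nat}\mid\mathbf{list}(\sigma)$. We write $\sigma[X]$ for the type or set obtained by reading $\alpha$ as $X$. The *entries* of a value in $\sigma[X]$ are its components of sort $\alpha$. For $g:X\to Y$, the map $\sigma[g]:\sigma[X]\to\sigma[Y]$ applies $g$ to each entry. These notations extend to tuples of sorts.

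**Theories.** A signature consists of the constructors and of finitely many defined symbols $f:\sigma\to\tau$, where $\sigma$ is a tuple of sorts. A *theory* is a set of Horn clauses
$$s_1=t_1\wedge\dots\wedge s_n=t_n\Rightarrow s=t .$$
Clauses use defined symbols at their declared sorts. An instance needed at another sort is given its own name. A theory is *one-sorted* if $\alpha$ is the only sort of its clauses and defined symbols.

The calculus $\mathrm{CIC}+\mathcal T$ has a constant $f:\forall(X:\star).\sigma[X]\to\tau[X]$ for each defined symbol, the argument $X$ being omitted if $\alpha$ does not occur. We write $f_X$ for the instance at $X$. Each clause, quantified over $X$ and over its variables, is an axiom.

**Definition 2 (Natural model).** A *natural model* of $\mathcal T$ is a model in which $\alpha$ is $\mathbb N$, numbers and lists are standard, and every defined symbol satisfies
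$$\tau[g]\circ f=f\circ\sigma[g]\qquad\text{for all }g:\mathbb N\to\mathbb N .$$
For finite $\mathcal T$, we write $\mathrm{Nat}(\mathcal T)$ for the proposition of CIC stating that such a model exists.

**Example 1.** Addition is natural, since its arguments have no entries. So are concatenation and length, which never inspect an entry. An equality test is not natural, since $g$ may identify two entries.

### 2.3 Building in a theory

In $\mathrm{CCIC}(\mathcal T)$, the rule [Eq] extracts equations $s\doteq t$ from assumptions carrying the annotation r. The rule [Ded] closes conversion under entailment in $\mathcal T$. A function of type $(s\doteq t)\to^{\mathrm r}C$ may be applied only when $s$ and $t$ are convertible.

We read these rules on well-typed terms. Each equation relates terms of one type, and is algebraised at a sort denoting that type. Entailment allows empty sorts, so it coincides with derivability in Horn logic from instances of $\mathcal T$.

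Some such reading is needed. The rules of [4] are printed for pseudo-terms, and they identify $k_0=\lambda[p:^{\mathrm r}0\doteq1].0$ with $k_1=\lambda[p:^{\mathrm r}0\doteq1].1$. The rule [Ded] can then chain $0\sim k_0\,0\sim k_1\,0\sim1$ through ill-typed terms. This accident is unrelated to the theory, and none of our proofs uses it.

**Lemma 1.** *With typed conversion, $\mathrm{CCIC}(\mathcal T)$ proves every theorem of $\mathrm{CIC}+\mathcal T$, and its derivations translate into $\mathrm{ECIC}+\mathcal T$.*

*Proof.* Consider a clause of $\mathcal T$. Under r-assumptions $s_i\doteq t_i$, the rules [Eq] and [Ded] convert $s=s$ into $s=t$. So reflexivity proves
$$(s_1\doteq t_1)\to^{\mathrm r}\dots\to^{\mathrm r}(s_n\doteq t_n)\to^{\mathrm r}s=t.$$
To discharge an arrow $(s_i\doteq t_i)\to^{\mathrm r}C$, put $M(z):=((s_i\doteq z)\to^{\mathrm r}C)\to C$. Application to the reflexivity proof is allowed and proves $M(s_i)$. Transport along an ordinary hypothesis $s_i=t_i$ gives $M(t_i)$. Hence the clause is provable.

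For the translation, erase annotations and read $\doteq$ as $=$. Then [Eq] is equality reflection, and [Ded] is a Horn derivation followed by reflection. The other conversion rules are $\beta\iota$-steps and congruences. ∎

It therefore suffices to prove negative results for $\mathrm{CIC}+\mathcal T$, with or without FE, and positive ones for $\mathrm{ECIC}+\mathcal T$. They then hold for every variant of CCIC between these bounds.

### 2.4 Indistinguishable types

No observation with values in a type of $\star$ separates the empty types from the inhabited ones. This is a reformulation of results of Geuvers and Spiwack [7, 17]. The argument is Hurkens's [9], and we include it for completeness.

**Lemma 2.** *For $B:\star$ and $r:\star\to B$, CIC proves*
$$\neg\neg\,\exists(P,Q:\star).\ rP=rQ\ \wedge\ \neg P\ \wedge\ Q .$$

*Proof.* Assume that $rP=rQ$ and $\neg P$ always imply $\neg Q$. For $b:B$, put
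$$[b]:=\neg\,\forall(Q:\star).\,(b=rQ\to\neg Q).$$
The quantified formula at $b=rA$ is equivalent to $\neg A$, so $[rA]\leftrightarrow\neg\neg A$. Being a negation, $[b]$ follows from $\neg\neg[b]$.

Write $\wp X:=X\to B$, and define
$$\begin{aligned}
U&:=\forall(X:\star).(\wp\wp X\to X)\to\wp\wp X,\\
\mathrm{in}\;t&:=\lambda X\,k\,p.\ t\,(\lambda(x:U).\,p\,(k\,(x\,X\,k))) &&(t:\wp\wp U),\\
\mathrm{out}\;x&:=x\;U\;\mathrm{in}&&(x:U).
\end{aligned}$$
Let $x^+:=\mathrm{in}\,(\mathrm{out}\,x)$, and $p^+:=\lambda x.\,p\,x^+$ for $p:\wp U$. By $\beta$-conversion, $\mathrm{out}\,(\mathrm{in}\,t)\,p=t\,p^+$. In particular, $\mathrm{out}\,x^+\,p=\mathrm{out}\,x\,p^+$.

Put $I(p):=\forall x.\,[\mathrm{out}\,x\,p]\to[p\,x]$. Instantiating at $x^+$ shows that $I(p)$ implies $I(p^+)$. Let $\Omega:=\mathrm{in}\,(\lambda p.\,r(I(p)))$, so that $[\mathrm{out}\,\Omega\,p]\leftrightarrow\neg\neg I(p^+)$. It follows that
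$$I(p)\to[p\,\Omega].\tag{1}$$

Put $J(x):=\forall p.\,[\mathrm{out}\,x\,p]\to[p\,x^+]$. Instantiating at $p^+$ shows that $J(x)$ implies $J(x^+)$. Let $\Delta:=\lambda x.\,r(\neg J(x))$, so that $[\Delta\,x]\leftrightarrow\neg J(x)$. From $[\mathrm{out}\,x\,\Delta]$ and $J(x)$ we get both $\neg J(x^+)$ and $J(x^+)$. Hence $I(\Delta)$ holds, and (1) gives $\neg J(\Omega)$.

On the other hand, $[\mathrm{out}\,\Omega\,p]$ gives $\neg\neg I(p^+)$, hence $[p^+\,\Omega]$ by (1). This is $[p\,\Omega^+]$. So $J(\Omega)$ holds, a contradiction. ∎

### 2.5 Naturality is necessary

The instances of a polymorphic function at two isomorphic types need not be related. Lemma 2 does relate them when both belong to one family of types that can be observed uniformly. We use a family with two type parameters. Making each parameter empty or inhabited gives a square of copies of $\mathbf{nat}$. Three sides of the square will carry the identity, and the fourth an arbitrary map $g$. Going around the square shows that $g$ is an endomorphism.

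Interpolating between two types by means of $\neg A$ and $\neg\neg A$ is an idea of Simpson, see [5, Theorem 5]. The square is what replaces the invariance assumption made there.

**Theorem 1.** *Let finitely many functions $f:\forall(X:\star).\sigma[X]\to\tau[X]$ be given, each with its own $\sigma$ and $\tau$. Then $\mathrm{CIC}+\mathrm{FE}$ proves the double negation of the following statement: there are a type $Y$ and a bijection from $Y$ to $\mathbf{nat}$ such that all the $f_Y$, transported to $\mathbf{nat}$, commute with every $g:\mathbf{nat}\to\mathbf{nat}$.*

*Consequently, $\mathrm{CIC}+\mathrm{FE}+\mathcal T$ proves $\neg\neg\mathrm{Nat}(\mathcal T)$ for every finite theory $\mathcal T$.*

*Proof.* We reason inside $\mathrm{CIC}+\mathrm{FE}$.

**The family.** Let $D(A):=\neg A+\neg\neg A$. Any two elements of $D(A)$ are equal: within one summand by FE, and across summands by contradiction.

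Take $A,C:\star$ and $\gamma:\neg\neg A\to\mathbf{nat}\to\mathbf{nat}$. For $d:D(A)$ and $e:D(C)$, put
$$\gamma_{d,e}:=\begin{cases}\gamma\,h&\text{if }d=\mathrm{inr}\,h\text{ and }e\text{ is a right injection},\\ \mathrm{id}&\text{otherwise,}\end{cases}$$
and define
$$F(A,\gamma,C):=\Sigma(u:D(A)\to\mathbf{nat})(v:D(C)\to\mathbf{nat}).\ \forall d\,e.\ v\,e=\gamma_{d,e}(u\,d).$$
The last component has at most one proof, by FE and uniqueness of equality proofs on $\mathbf{nat}$. We therefore write elements as pairs $(u,v)$.

**Observing when $A$ is decided.** Given $d:D(A)$, define maps between $F(A,\gamma,C)$ and $\mathbf{nat}$ by
$$p_d(u,v):=u\,d,\qquad i_d(a):=(\lambda d'.\,a,\ \lambda e.\,\gamma_{d,e}\,a).$$
The pair $i_d(a)$ meets the constraint because every $d'$ equals $d$. Clearly $p_d(i_d\,a)=a$. Also $i_d(p_d(u,v))=(u,v)$ by FE, since $u$ is constant and the constraint determines $v$ from $u\,d$. So $p_d$ is a bijection, and
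$$H(A,\gamma,C,d):=\tau[p_d]\circ f_{F(A,\gamma,C)}\circ\sigma[i_d]$$
is the transport of an instance of $f$ to $\mathbf{nat}$. Its definition needs no element of $D(C)$.

**Observing when $C$ is decided.** For $g:\mathbf{nat}\to\mathbf{nat}$, let $\hat g:=\lambda h.\,g$. Given $e:D(C)$, let $g_e$ be $g$ if $e$ is a right injection, and the identity otherwise. Define maps between $F(A,\hat g,C)$ and $\mathbf{nat}$ by
$$q_e(u,v):=v\,e,\qquad j_e(a):=(u_a,\ \lambda e'.\,g_e\,a),$$
where $u_a(\mathrm{inl}\,h):=g_e\,a$ and $u_a(\mathrm{inr}\,h):=a$. The constraint follows from $e'=e$, by cases on $d$. Put
$$K(A,g,C,e):=\tau[q_e]\circ f_{F(A,\hat g,C)}\circ\sigma[j_e].$$
This definition needs no element of $D(A)$.

**Comparing the observations.** Suppose both $d$ and $e$ are given. Then $q_e=\hat g_{d,e}\circ p_d$ and $j_e=i_d\circ p_d\circ j_e$. If $d$ is a left injection, then $\hat g_{d,e}=\mathrm{id}$ and $p_d\circ j_e=g_e$. If it is a right injection, then $\hat g_{d,e}=g_e$ and $p_d\circ j_e=\mathrm{id}$. Hence
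$$K(A,g,C,e)=\begin{cases}H(A,\hat g,C,d)\circ\sigma[g_e]&\text{if }d\text{ is a left injection},\\ \tau[g_e]\circ H(A,\hat g,C,d)&\text{if }d\text{ is a right injection.}\end{cases}\tag{2}$$

**Going around the square.** For $Z:\star$, let $r(Z)$ be the tuple containing, for each given $f$, the two functions
$$\lambda A\,g\,d.\ H(A,\hat g,Z,d)\qquad\text{and}\qquad\lambda C\,g\,e.\ K(Z,g,C,e).$$
Both have type
$$\forall(X:\star).\,(\mathbf{nat}\to\mathbf{nat})\to D(X)\to\sigma[\mathbf{nat}]\to\tau[\mathbf{nat}].$$
This type does not depend on $Z$, and it lies in $\star$ by impredicativity.

Our goal is a negation, so Lemma 2 provides an empty $P$ and an inhabited $Q$ with $rP=rQ$. We have a left injection $d_P:D(P)$ and a right injection $d_Q:D(Q)$. Fix $g$, and for $A,C\in\{P,Q\}$ write
$$H_{AC}:=H(A,\hat g,C,d_A),\qquad K_{AC}:=K(A,g,C,d_C).$$
The equation $rP=rQ$ gives $H_{AP}=H_{AQ}$ and $K_{PC}=K_{QC}$. Using (2) with $C=P$, where $g_e=\mathrm{id}$, we obtain
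$$H_{PQ}=H_{PP}=K_{PP}=K_{QP}=H_{QP}=H_{QQ}.$$
Using (2) with $C=Q$, where $g_e=g$, we then obtain
$$H_{PP}\circ\sigma[g]=K_{PQ}=K_{QQ}=\tau[g]\circ H_{PP}.$$

It remains to see that $H_{PP}=H(P,\hat g,P,d_P)$ does not depend on $g$. Here the domain $\neg\neg P$ of $\hat g$ is empty, so $\hat g=\widehat{\mathrm{id}}$ by FE. Thus the type $Y:=F(P,\widehat{\mathrm{id}},P)$ and the bijection $p_{d_P}$ serve for all $g$ and all the given $f$.

For the last claim, take for the $f$ the defined symbols of $\mathcal T$. The clauses hold at $Y$. Transport along a bijection commutes with the constructors, and so preserves the clauses. ∎

### 2.6 Naturality is sufficient

A natural operation can only rearrange the entries of its input. It therefore extends to all sets in a standard way.

**Lemma 3.** *A natural model of $\mathcal T$ extends to a model $(f_X)$ of $\mathcal T$ on every set $X$. Given the natural model as an oracle, a single program computes all the $f_X$ without inspecting entries.*

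*Proof.* For $y\in\sigma[\mathbb N]$, choose a $g$ whose fixed points are exactly the entries of $y$. Naturality gives $\tau[g](f\,y)=f\,y$. So every entry of $f\,y$ is an entry of $y$.

Let $x\in\sigma[X]$ have entries $x_0,\dots,x_{m-1}$, listed from left to right with repetitions. Let $x^\circ\in\sigma[\mathbb N]$ be obtained by replacing them by $0,\dots,m-1$. Define $f_X(x)$ by replacing each entry $i$ of $f(x^\circ)$ by $x_i$. This is the required program.

By construction, every map $X\to Y$ is a homomorphism for these operations. By naturality, $f_{\mathbb N}=f$. Now an assignment in $X$ to the variables of a clause has a finite set $Z$ of entries. The inclusion $Z\to X$ and any injection $Z\to\mathbb N$ are injective homomorphisms, so they preserve and reflect equations. The clause holds in $\mathbb N$, hence in $Z$, hence at the given assignment. ∎

We use the realizability model of ECIC [13, 19, 14], which can be built over the partial functions computable from any fixed oracle. It has the following properties.

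- The sort $\star$ is the set of partial equivalence relations on $\mathbb N$.
- An element of $\forall(X:\star).A$ is a family of elements with a common realizer. In particular, $\bot$ is empty.
- Numbers and lists are standard.
- The type $a=b$ is inhabited, with a fixed realizer, exactly when $a$ and $b$ denote the same element.

**Theorem 2.** *If a theory $\mathcal T$, finite or not, has a natural model, then $\mathrm{ECIC}+\mathcal T$ is sound.*

*Proof.* Take the natural model as the oracle. The program of Lemma 3 realizes $f_X$ uniformly in $X$, and so interprets $f$. The clauses are true at every $X$, so constant functions realize them.

Suppose that $\neg\neg\varphi$ is provable for a $\Sigma^1_1$ sentence $\varphi$. If $\varphi$ were empty in the model, then $\neg\varphi$, and hence $\bot$, would be inhabited. So $\varphi$ has an element. Its first component is a function $h$ with $R(h,n)=0$ for all $n$. ∎

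We can now state our main result.

**Theorem 3.** *For a finite theory $\mathcal T$ in the sense of Section 2.2, the following are equivalent:*

1. *$\mathcal T$ has a natural model;*
2. *$\mathrm{ECIC}+\mathcal T$ is sound;*
3. *$\mathrm{CCIC}(\mathcal T)+\mathrm{FE}$, with typed conversion, is sound;*
4. *$\mathrm{CIC}+\mathrm{FE}+\mathcal T$ is sound.*

*If CIC refutes $\mathrm{Nat}(\mathcal T)$, all three calculi are inconsistent.*

*Proof.* Theorem 2 gives 1⇒2, and Lemma 1 gives 2⇒3⇒4.

For 4⇒1, code lists by numbers and the operations by a single function, and restrict $g$ in Definition 2 to maps given by finite tables. This turns $\mathrm{Nat}(\mathcal T)$ into a $\Sigma^1_1$ sentence $\varphi$ that it provably implies. By Theorem 1, $\neg\neg\varphi$ is provable, so $\varphi$ is true. Each instance of naturality involves only finitely many values of $g$. Hence a witness of $\varphi$ is a natural model.

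The last claim follows from Theorem 1 and Lemma 1. ∎

For one-sorted theories, soundness and consistency coincide.

**Corollary 1.** *Let $\mathcal T$ be one-sorted. If some interpretation of its symbols as projections satisfies $\mathcal T$ in $\mathbb N$, the three calculi of Theorem 3 are sound. Otherwise they are inconsistent.*

*Proof.* Projections are natural, so Theorem 2 gives the first claim.

Conversely, CIC proves that a natural $f:\mathbf{nat}^k\to\mathbf{nat}$ is a projection. Indeed, $j:=f(0,\dots,k-1)$ is less than $k$, as in Lemma 3, and a map sending each $i<k$ to $a_i$ gives $f(a_0,\dots,a_{k-1})=a_j$. There are finitely many choices of projections. If each violates a clause at some numerals, CIC refutes $\mathrm{Nat}(\mathcal T_0)$ for the finite set $\mathcal T_0$ of these clauses. ∎

### 2.7 Removing extensionality

Without FE, Lemma 2 still limits what polymorphic operations can return.

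**Theorem 4.** *Let finitely many functions $f:\forall(X:\star).X^k\to X$ be given, of any arities. Then CIC proves the double negation of the following statement: there is an inhabited type $Q$ such that both summands of $Q+Q$ are closed under all the $f_{Q+Q}$.*

*Proof.* Let $\mathrm{tag}$ send left injections to $0$ and right injections to $1$. Let $r(Z)$ be the tuple containing, for each $f$, the two functions
$$\lambda X\,\bar x.\ \mathrm{tag}(f_{X+Z}(\mathrm{inl}\,\bar x))\qquad\text{and}\qquad\lambda X\,\bar x.\ \mathrm{tag}(f_{Z+X}(\mathrm{inr}\,\bar x)),$$
both of type $\forall(X:\star).X^k\to\mathbf{nat}$. Take $P$ and $Q$ from Lemma 2. As $P$ is empty, these functions always return $0$ and $1$ respectively when $Z=P$. They therefore do so when $Z=Q$. Now take $X:=Q$. ∎

In the other direction, comparing elements is harmless. Our proof compares closed normal forms, in the manner of Church's $\delta$. Tait used this idea for equality at finite types [21], and Pédrot for quotation in Martin-Löf type theory [15]. We combine it with an untyped interpretation of the impredicative sort in the style of [18].

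**Theorem 5.** *CIC remains consistent when extended with a constant $\mathrm{le}:\forall(X:\star).X\to X\to\mathbf{nat}$ and with axioms stating that, on every $X:\star$, the relation $x\le y:=(\mathrm{le}_X\,x\,y=1)$ is antisymmetric and transitive and satisfies $(x\le y)+(y\le x)$.*

*Proof.* We interpret types as sets of normalizing untyped terms.

**Realizers.** Take the untyped $\lambda$-calculus with the constructors $c(\bar t)$ and eliminators $E(t;\bar w)$ of the inductive families, and with a binary symbol $\delta$. Call a term *normal* if it has no $\beta\iota$-redex and no closed subterm $\delta(t,u)$. Fix an injective numbering $\#$ of terms, taken up to renaming of bound variables. For closed normal $t$ and $u$, add the rule
$$\delta(t,u)\to\begin{cases}1&\text{if }\#t\le\#u,\\0&\text{otherwise.}\end{cases}$$
Considering an innermost closed $\delta$-subterm shows that the normal terms are exactly the irreducible ones. The rules are left-linear and do not overlap. They thus form an orthogonal combinatory reduction system, and such systems are confluent [11]. We write $\approx$ for the conversion they generate.

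A normal term is *neutral* if it is a variable, a term $\delta(t,u)$, or a term $n\,v$ or $E(n;\bar w)$ with $n$ neutral. Let $\mathrm{WN}$ be the set of terms having a normal form, and $\mathrm{Ne}$ the set of those having a neutral one. A neutral term has a free variable, and reduction creates none. So $\mathrm{Ne}$ contains no closed term.

A *candidate* is a $\approx$-closed set between $\mathrm{Ne}$ and $\mathrm{WN}$.

**Interpretation.** An object denotes its erasure, in which type abstractions, type arguments, annotations, parameters and motives are dropped. The kind $\star$ denotes the set of candidates. A product kind denotes the set of dependent functions, required to respect $\approx$ when the argument is an object. Every kind thus has a default element, which is constantly $\mathrm{WN}$. Abstraction and application of predicates are set-theoretic. Product types are interpreted by
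$$[\![\forall(x:A).B]\!]:=\{t\in\mathrm{WN}\mid t\,a\in[\![B]\!]_{x:=a}\text{ for all }a\in[\![A]\!]\},$$
$$[\![\forall(X:K).B]\!]:=\bigcap_{\xi\in[\![K]\!]}[\![B]\!]_{X:=\xi}.$$

An inductive family denotes the least family of $\approx$-closed sets, indexed modulo $\approx$, that contains $\mathrm{Ne}$ at every index and is closed under the constructors. In particular, $[\![a=b]\!]$ consists of $\mathrm{Ne}$, together with the class of $\mathrm{refl}$ when $a\approx b$. All these sets are candidates.

An element of an inductive family outside $\mathrm{Ne}$ converts to some $c(\bar t)$, where the $\bar t$ lie in the argument types and the indices are those prescribed by $c$. By confluence, the $\bar t$ are unique modulo $\approx$ and have smaller normal forms. We interpret a strong elimination by recursion on this size. It follows the $\iota$-rule on constructors, and returns the default element on $\mathrm{Ne}$.

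**Validity of the rules.** The interpretation commutes with substitution. By simultaneous induction on derivations, under any valuation satisfying the context:

- objects and predicates belong to the denotations of their types and kinds;
- convertible objects have convertible erasures;
- convertible predicates, and convertible kinds, have equal denotations.

Two cases do not follow directly from the definitions. For an abstraction $\lambda x.t$, we need a normal form. A fresh variable belongs to $[\![A]\!]$, so $t$ normalizes at that variable, and hence so does $\lambda x.t$. For a weak elimination, we argue by induction on the normal form of the main argument. If it is neutral, the elimination lies in $\mathrm{Ne}$, because the branches normalize. Otherwise we apply the $\iota$-rule, the typing of the branch and the induction hypothesis.

**Validity of the axioms.** Interpret $\mathrm{le}$ by $\lambda x\,y.\,\delta(x,y)$. For $a,b\in\mathrm{WN}$, the term $\delta(a,b)$ converts to $0$ or $1$ if both normal forms are closed, and lies in $\mathrm{Ne}$ otherwise. In both cases it belongs to $[\![\mathbf{nat}]\!]$.

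Totality is realized by
$$\lambda x\,y.\ E(\delta(x,y);\ \mathrm{inr}\,\mathrm{refl},\ \lambda n\,z.\,\mathrm{inl}\,\mathrm{refl}),$$
since $\delta(a,b)\approx0$ implies $\delta(b,a)\approx1$.

Antisymmetry and transitivity are realized by abstracting $E(p;E(q;\mathrm{refl}))$ over the elements and over the two hypotheses $p,q$. If either hypothesis lies in $\mathrm{Ne}$, so does the result. Otherwise both convert to $\mathrm{refl}$. The compared elements then have closed normal forms, and the conclusion follows from the same property of the order on their numbers.

All these realizers are closed. A proof of $\bot$ would therefore give a closed term in $[\![\bot]\!]=\mathrm{Ne}$, which is impossible. ∎

Theorem 5 does not conflict with [10], since $\star$ is not a type of $\star$.

Theorems 4 and 5 together settle a large class of theories. Call a one-sorted equation *flat* if each side is a variable or a symbol applied to variables.

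**Theorem 6.** *Let $\mathcal T$ be a set of flat equations. Then $\mathrm{CIC}+\mathcal T$ is consistent if and only if there is no term $t(x)$, in at most one variable, such that $\mathcal T$ entails $t(x)=t(y)$.*

*Proof.* Suppose there is such a term. Take $Q$ from Theorem 4, with $q:Q$. Then $t(\mathrm{inl}\,q)$ and $t(\mathrm{inr}\,q)$ are equal but lie in different summands, a contradiction.

Suppose there is none. Call a variable $x$ *essential* in $s$ unless $\mathcal T$ entails $s=s\{x\mapsto x'\}$ for a fresh $x'$. Terms equal modulo $\mathcal T$ have the same essential variables. Every term has one. Otherwise, renaming its variables one at a time would give $s(\bar x)=s(\bar x')$, and hence $s(x,\dots,x)=s(y,\dots,y)$.

We now define the symbols from the order of Theorem 5, which also decides equality. Given $a_1,\dots,a_k$, list their distinct values as $b_1<\dots<b_m$, with $a_i=b_{\pi(i)}$. Put $f_X(\bar a):=b_j$, where $j$ is least such that $x_j$ is essential in $f(x_{\pi(1)},\dots,x_{\pi(k)})$. This is a finite case distinction, and so is definable in the calculus.

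To prove an equation of $\mathcal T$, distinguish cases according to how the values of its variables compare, and identify variables that have equal values. The resulting equation is still flat and entailed by $\mathcal T$. Each side evaluates to the least value of its essential variables, and these variables are the same on both sides. So $\mathrm{CIC}+\mathcal T$ is interpreted in the consistent calculus of Theorem 5. ∎

## 3 Using the Criterion

We now apply these results to concrete theories.

**With extensionality.** Let $\mathcal T$ be any set of Horn clauses true of addition, concatenation, reversal, length and flattening when $\alpha$ is $\mathbb N$. These operations are natural, so $\mathrm{CCIC}(\mathcal T)+\mathrm{FE}$ is sound by Theorem 2 and Lemma 1. This covers the running example of [4].

Now consider one symbol with the single axiom
$$x\cdot y=y\cdot x .$$
Entailment is decidable, and every set carries a model. Let $g$ exchange $0$ and $1$ and send every other $n$ to $n+1$. Naturality would give $g(0\cdot1)=1\cdot0=0\cdot1$, whereas $g$ has no fixed point. By Theorem 3, $\mathrm{CCIC}(\mathcal T)+\mathrm{FE}$ proves $\bot$. The only fact asked of the decision procedure is the axiom itself.

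Other theories fail in the same way.

- A sorting function satisfies $\mathrm{sort}[x,y]=\mathrm{sort}[y,x]$ and $\mathrm{sort}[x,x]=[x,x]$. Naturality for a constant map forces $\mathrm{sort}[0,1]$ to have two entries. These would be fixed points of the map $g$ above.
- An equality test satisfies $\mathrm{eq}(x,x)=1$ and $\mathrm{eq}(x,y)=1\Rightarrow x=y$. A constant map gives $\mathrm{eq}(0,1)=\mathrm{eq}(0,0)=1$, hence $0=1$. List membership defines such a test.
- No projection satisfies the majority laws $m(x,x,y)=m(x,y,x)=m(y,x,x)=x$, so Corollary 1 applies.

**Without extensionality.** Each of these four theories has a model definable from a linear order. By Theorem 5, each is consistent with CIC as a set of axioms. FE is also consistent with CIC, by Theorem 2 for the empty theory. The contradiction thus arises only when the two are combined.

Some theories fail with no further axiom. One is $c(x)=c(y)$, by Theorem 6. Another consists of the cancellation laws
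$$x\backslash(x\cdot y)=y,\qquad(x\cdot y)/y=x,$$
which hold in every group, with its left and right divisions. Take $Q$ from Theorem 4, with $q:Q$, and put $a:=\mathrm{inl}\,q$ and $b:=\mathrm{inr}\,q$. If $a\cdot b$ lies in the left summand, so does $b=a\backslash(a\cdot b)$. If it lies in the right summand, so does $a=(a\cdot b)/b$. Both cases are absurd.

The cancellation laws entail no equation $t(x)=t(y)$. Indeed, they hold in $\mathbb Z/3$ with all three symbols read as the idempotent operation $-x-y$. So flatness cannot be dropped from Theorem 6.

| Theory $\mathcal T$ | $\mathrm{CIC}+\mathcal T$ | $\mathrm{CCIC}(\mathcal T)+\mathrm{FE}$ |
|---|---|---|
| addition, concatenation, reversal, length, flattening | sound | sound |
| commutativity, sorting, equality test or majority | consistent | inconsistent |
| constant map or cancellation laws | inconsistent | inconsistent |

## 4 Conclusion

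Decidable entailment, correct certificates and a model on every set do not suffice to build a parametric theory into an impredicative kernel. For the finite Horn theories considered here, with typed conversion and function extensionality, the exact condition for soundness is a natural model. The programme of [4] then extends as far as the theories that can be implemented without inspecting elements, and no further.

The condition is incremental: natural models that agree on their shared symbols combine into a natural model of the union. Our negative results depend on sort variables ranging over an impredicative sort in which $0\ne1$. They do not affect monomorphic theories, or theories whose sort variables range over a predicative universe.

Two questions remain open without extensionality. The first is to extend Theorem 6 beyond flat equations. The second is whether the theories that it shows consistent as axioms remain so when built into conversion. The model of Theorem 5 does not settle this, because it does not validate their equations under binders.

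## References

1. F. Barbanera and S. Berardi. Proof-irrelevance out of excluded-middle and choice in the calculus of constructions. *J. Funct. Program.* 6(3), 1996.
2. B. Barras, J.-P. Jouannaud, P.-Y. Strub and Q. Wang. CoqMTU: a higher-order type theory with a predicative hierarchy of universes parametrized by a decidable first-order theory. *LICS*, 2011.
3. F. Blanqui, J.-P. Jouannaud and P.-Y. Strub. Building decision procedures in the Calculus of Inductive Constructions. *CSL*, 2007. arXiv:0707.1266.
4. F. Blanqui, J.-P. Jouannaud and P.-Y. Strub. From formal proofs to mathematical proofs: a safe, incremental way for building in first-order decision procedures. *IFIP TCS*, 2008. arXiv:0804.3762.
5. A. B. Booij, M. H. Escardó, P. L. Lumsdaine and M. Shulman. Parametricity, automorphisms of the universe, and excluded middle. arXiv:1701.05617, 2017.
6. T. Coquand. Metamathematical investigations of a calculus of constructions. In *Logic and Computer Science*, Academic Press, 1990.
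7. H. Geuvers. Inconsistency of classical logic in type theory. Note, 2001.
8. M. Hedberg. A coherence theorem for Martin-Löf's type theory. *J. Funct. Program.* 8(4), 1998.
9. A. J. C. Hurkens. A simplification of Girard's paradox. *TLCA*, 1995.
10. D. Kirst. Decidable equality of propositions implies proof irrelevance. TYPES mailing list, 3 June 2018.
11. J. W. Klop, V. van Oostrom and F. van Raamsdonk. Combinatory reduction systems: introduction and survey. *Theoret. Comput. Sci.* 121, 1993.
12. N. Kraus, M. H. Escardó, T. Coquand and T. Altenkirch. Notions of anonymous existence in Martin-Löf type theory. *Log. Methods Comput. Sci.* 13(1), 2017.
13. G. Longo and E. Moggi. Constructive natural deduction and its "ω-set" interpretation. *Math. Struct. Comput. Sci.* 1(2), 1991.
14. C.-E. Ore. The Extended Calculus of Constructions (ECC) with inductive types. *Inform. and Comput.* 99(2), 1992.
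15. P.-M. Pédrot. "Upon this quote I will build my Church thesis". *LICS*, 2024.
16. J. C. Reynolds. Polymorphism is not set-theoretic. In *Semantics of Data Types*, 1984.
17. A. Spiwack. Notes on axiomatising Hurkens's paradox. arXiv:1507.04577, 2015.
18. M. Stefanova and H. Geuvers. A simple model construction for the Calculus of Constructions. *TYPES*, 1995.
19. T. Streicher. *Semantics of Type Theory*. Birkhäuser, 1991.
20. P.-Y. Strub. Coq Modulo Theory. *CSL*, 2010.
21. W. W. Tait. Intensional interpretations of functionals of finite type I. *J. Symbolic Logic* 32(2), 1967.
22. P. Wadler. Theorems for free! *FPCA*, 1989.
23. Q. Wang and B. Barras. Semantics of intensional type theory extended with decidable equational theories. *CSL*, 2013.
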